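# Beyond One Client: Simultaneous Inference in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network running decentralized SGD raises a false alarm as soon as one client crosses a threshold, so the statistic to calibrate is a maximum over clients and times. With a constant stepsize, individual noise terms remain influential and high-dimensional central limit theorems need not apply. We determine how many gradient samples calibration requires, up to logarithmic factors at a given accuracy, for every network, every monitoring set and every subexponential noise law. The answer is the reciprocal of the smallest probability mass whose removal from the noise law changes the law of the maximum. One trimmed bootstrap attains it in all cases. We then identify two regimes. On tori of dimension at least three, $n$ alarms under Gaussian-type tails need $n^{\Lambda^2+o(1)}$ samples, where $\Lambda$ is the largest standardized filter weight. On planar tori with $m$ clients, the critical sample size is $\log^2m$. There every client is asymptotically Gaussian, but the maximum is the Gaussian maximum translated by a constant that no finite number of noise moments controls. A Gaussian threshold can therefore have false-alarm probability arbitrarily close to one.

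## 1 Introduction

In decentralized stochastic gradient descent (DSGD), clients take gradient steps on their own data and average with their neighbors. Li, Lei and Wu (2026) studied inference from one client's constant-step iterate, motivated by sensors that raise alarms. They showed that, under non-Gaussian noise, this iterate is asymptotically Gaussian exactly when its largest standardized filter weight $\Lambda$ vanishes. They calibrated it by resampling the influential noise terms, and listed simultaneous inference across clients as a next step.

An operator who watches many sensors needs that step. With $n$ monitored client–time pairs, the threshold sits where an individual error has probability near $1/n$. An additive error bound for each client says nothing at that level. Gaussian approximation of maxima does not fill the gap, because it needs every noise term to have small influence. Resampling has its own difficulty: the first alarm may be caused by a shock that never appears in the calibration sample.

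We show that unseen shocks are the only obstacle, up to logarithmic factors in the sample size. We then compute how rare the relevant shocks are. The answer changes sharply between dimensions two and three.

**Contributions.**

- *Near-optimal calibration on every network.* A trimmed bootstrap calibrates the maximum of any family of linear filters, with a sample size within logarithmic factors of a lower bound for the same filters and noise law (Theorem 1). No limit law, spectral gap, smoothness or choice of retained terms is needed.
- *The sample-size exponent.* In the local regime, $n$ alarms need $n^{\Lambda^2+o(1)}$ samples under Gaussian-type tails (Theorem 3). On the three-dimensional torus, $\Lambda^2\approx.292$.
- *Planar networks.* The critical sample size is $\log^2m$, and the maximum differs from its Gaussian counterpart by a constant translation (Theorem 4). All moment-based thresholds can fail, although each client is Gaussian in the limit (Proposition 5).
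- *Nonlinear vector objectives.* The general guarantee survives linearization and estimated curvature (Corollary 6).

**Scope and related work.** We assume independent innovations with a common law and report no simulations. Bonnerjee, Karmakar and Wu (2025) give Gaussian approximations for decentralized learning with decreasing stepsizes. Versini, Mangold and Dieuleveut (2026) study stationary bias and variance.

Bootstrap theory for many simultaneous statistics treats sums of individually negligible terms (Fan, Hall and Yao, 2007; Chernozhukov, Chetverikov and Kato, 2017; Deng and Zhang, 2020). Bickel and Freedman (1983) allow arbitrary weights for a single contrast. Theorem 1 allows arbitrary weights and arbitrarily many contrasts. It uses a modulus in the sense of Donoho and Liu (1991) over the trimmings of Álvarez-Esteban et al. (2008). Dang et al. (2023) use trimming similarly for mean estimation. Theorem 3 builds on the way extremes of moving averages are shared among innovations (Rootzén, 1986), and its exponent resembles the sample size of importance sampling (Chatterjee and Diaconis, 2018).

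The planar error field is logarithmically correlated. Ding, Roy and Zeitouni (2017) show that small-scale Gaussian perturbations translate the maximum of such Gaussian fields. Biskup and Louidor (2018) describe the clusters of high points of the massless free field and how independent marks translate them. Non-Gaussian results include Bauerschmidt and Hofstetter (2022) and Schweiger, Wu and Zeitouni (2024). Our proof follows the cluster picture of Biskup and Louidor. It replaces their random-walk estimates by monotonicity, which also covers networks much larger than the correlation length.

## 2 Problem setting and network-wide maxima

There are $m$ clients, a symmetric stochastic mixing matrix $W$ and a stepsize $\eta$. The update is $\theta_{t+1}=W(\theta_t-\eta g_{t+1})$. Start with scalar gradients $h(x-\theta^\star)-\xi$, where $\xi$ is centered noise, and put $a=1-\eta h\in(0,1)$. The stationary error is
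$$\theta_t-\theta^\star\mathbf 1=\eta\sum_{k\ge0}a^kW^{k+1}\xi_{t-k}.\tag{1}$$
Each monitored error is thus a weighted sum of innovations. Our main theorem uses only this fact. We let $i$ index monitored statistics and $j$ index innovations.

**Assumption 1 (Filters and innovations).** (i) The $\xi_j\in\mathbb R^p$ are i.i.d. with law $F$ and mean $\mu_F$, in units such that $\mathbb Ee^{|\xi-\mu_F|}\le2$. (ii) The weights $b_{ij}\in\mathbb R^p$, $1\le i\le n$, are deterministic and satisfy $\sum_j|b_{ij}|^2\le1$.

Define
$$Y_i=\sum_j\langle b_{ij},\xi_j-\mu_F\rangle,\qquad T=\max_{i\le n}Y_i,$$
and write $\mathcal M(F)$ for the law of $T$. Two-sided alarms double $n$.

The weights are otherwise arbitrary. On quadratic objectives they cover finite horizons, momentum, EXTRA and gradient tracking. They also cover directed or time-varying schedules that are independent of the data. In each case $Y_i$ is the fluctuation around the mean, and any deterministic bias must be added separately.

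Calibration uses $M$ independent draws from $F$. Negative gradients at one fixed point supply them, since translating $F$ leaves $\mathcal M(F)$ unchanged.

Because $T$ may have atoms, we measure error by the Lévy distance $d_{\rm L}$. Suppose a reference is within $\Delta<\alpha/2$ of $\mathcal M(F)$. Then its $(1-\alpha+\Delta)$-quantile, increased by $\Delta$, has false-alarm probability at most $\alpha$. This threshold exceeds the exact threshold of level $\alpha-2\Delta$ by at most $2\Delta$. We write $d_{\rm K}$ for Kolmogorov distance.

## 3 A reference that trims rare noise

A probability law $F'$ is an *$\varepsilon$-trimming* of $F$ if $(1-\varepsilon)F'\le F$. For $\varepsilon\le1/2$, let
$$\Omega(\varepsilon)=\sup\{d_{\rm L}(\mathcal M(F'),\mathcal M(F)):F'\text{ is an }\varepsilon\text{-trimming of }F\},$$
and put $\Omega(\varepsilon)=1$ otherwise. This is the largest effect on the alarm of deleting noise events of total probability $\varepsilon$.

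**Fitting and evaluating the reference.** Fix an accuracy $\delta\in(0,1/3)$ and set $\mathcal L=\log(nM/\delta)$.

1. Partition $\mathbb R^p$ into cubes of side $\delta/\mathcal L$.
2. Discard the observations in cubes that contain fewer than $(\mathcal L/\delta)^6$ of them.
3. Let $\widehat F$ be the empirical law of the remaining observations, or a point mass if none remain. Report $\mathcal M(\widehat F)$.

The reference can be simulated by running the linear recursion with centered draws from $\widehat F$.

**Theorem 1 (Near-optimal simultaneous calibration).** Under Assumption 1, there is a constant $C$, depending only on $p$, for which the following hold.

(i) With probability at least $1-C\delta$, simultaneously for all weights satisfying Assumption 1(ii),
$$d_{\rm L}\{\mathcal M(\widehat F),\mathcal M(F)\}\le\Omega\!\left(\frac{C(\mathcal L/\delta)^{2p+6}}{M}\right)+C\delta.\tag{2}$$

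(ii) For every estimator $\widehat{\mathcal M}$ based on $M$ observations, there is a $1/(4M)$-trimming $F'$ of $F$, possibly $F$ itself, such that
$$\mathbb P_{F'}\left[d_{\rm L}\{\widehat{\mathcal M},\mathcal M(F')\}\ge\tfrac13\,\Omega\!\left(\tfrac1{4M}\right)\right]\ge\tfrac38.$$

The lower bound applies even to estimators designed for the given $F$ and weights. The upper bound holds for one procedure that does not know $F$.

The proof (Appendix B) rests on a simple asymmetry. Overwriting a small random fraction of the innovations may raise the maximum considerably. It can hardly lower it, because the maximizing statistic is almost unchanged. Two laws with density ratio near one are each a small overwriting of the other, so their maxima are close. Trimming confines the fit to cubes whose probabilities are known with small relative error.

**Corollary 2 (Sufficient budgets).** The right side of (2) is $O(\delta)$ in each of the following cases:

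(i) $M\ge Cn(\mathcal L/\delta)^{2p+10}$;

(ii) $F$ has finite support, its smallest atom has mass $p_0$, and $M\ge C(\mathcal L/\delta)^{2p+9}/p_0$.

For a snapshot of all clients, $n=m$. By (i), pooling polylogarithmically many gradients per client then suffices on every network.

## 4 How many gradients an alarm needs

### 4.1 The local regime

**Assumption 2 (Local regime).** The matrices $W$ are vertex-transitive. The $Y_i$ are the errors (1) at $n\to\infty$ distinct client–time pairs, scaled so that $\sum_jb_{ij}^2=1$. Their common decreasingly ordered weight sequence converges in $\ell^2$ to $(b_1,b_2,\dots)$. Write $\Lambda=b_1$.

This holds when a fixed vertex-transitive network is monitored for a long time. It also holds on lazy tori with $d\ge3$, $\eta\to0$ and $m\eta\to\infty$. There the lags beyond $K$ carry energy $O(K^{1-d/2}+1/(m\eta))$, and $\Lambda^2\approx.292$ for $d=3$ (Li, Lei and Wu, 2026). Lazy complete graphs in the same limit have $\Lambda^2=3/4$.

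**Theorem 3 (Sample-size exponent).** Under Assumptions 1 and 2, let $F$ be a fixed centered law. Suppose that, for some $r\in(1,2]$ and positive constants,
$$-\log\mathbb P(\xi>x)\sim c_+x^r,\qquad\mathbb P(\xi<-x)\le Ce^{-c_-x^r}\qquad(x\to\infty).$$
Put $q=r/(r-1)$ and $\vartheta=\Lambda^q/\sum_jb_j^q$, and fix $e_0\in(0,\vartheta)$. There is $c>0$ such that:

(i) If $M=\lceil n^{\vartheta+e_0}\rceil$, the trimmed bootstrap with $\delta=n^{-c}$ has Lévy error $O(n^{-c})$ with probability $1-O(n^{-c})$.

(ii) If $M\le n^{\vartheta-e_0}$, there are trimmings $F_n$ of $F$ and numbers $u_n\to\infty$ with
$$\|F^{\otimes M}-F_n^{\otimes M}\|_{\rm TV}\to0,\qquad\mathbb P_F(T>u_n)\to1,\qquad\mathbb P_{F_n}\{T<(1-c)u_n\}\to1.$$

For $r=2$ the exponent is $\vartheta=\Lambda^2$. The quantity that decides whether one client is Gaussian thus also sets the cost of simultaneous inference. Below this exponent, no method finds the threshold even to first order under both laws. Above it, resampling reaches tail probabilities far smaller than $1/M$. Appendix C gives the proof.

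### 4.2 Planar networks

**Assumption 3 (Planar tori).** The network is $(\mathbb Z/L\mathbb Z)^2$, with $m=L^2$, self-weight $1/2$ and neighbor weights $1/8$. The curvature $h>0$ is fixed, and
$$\eta\to0,\qquad\liminf m\eta>0,\qquad\frac{2\pi\log m}{\log(1/\eta)}\to\gamma^2<\infty.$$
In units of its standard deviation $\sigma$, the centered innovation satisfies $\mathbb E\xi^4<\infty$ and $\mathbb Ee^{\lambda_0\xi}<\infty$ for some $\lambda_0>\gamma/2$.

Necessarily $\gamma\ge\sqrt{2\pi}$. Put $P=aW$. The error field, multiplied by $a/(\eta\sigma)$, has the law of
$$X=\sum_{k\ge1}P^k\xi_k,$$
with standardized innovations. Let $X^K$ be the field in which $\xi_k$ is replaced by standard Gaussian noise for $k>K$. Then $X^0$ is the Gaussian reference with the exact covariance. The field $X^K$ is the network-wide version of the hybrid reference of Li, Lei and Wu (2026).

Here $\Lambda^2\asymp1/\log m$, so each client is asymptotically Gaussian. The maximum nevertheless retains information about the noise law.

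**Theorem 4 (Planar alarms).** Under Assumption 3:

(i) There are $C,K_0$, independent of $m$ and $\eta$, such that for all large $m$, all $K\ge K_0$ and every $g$ whose first three derivatives are bounded by one,
$$|\mathbb Eg(\max X)-\mathbb Eg(\max X^K)|\le CK^{-1/3}\log K.\tag{3}$$

(ii) The variables $\max X^0$ are tight after centering. There is a constant $\kappa$, depending only on $\gamma$ and the standardized innovation law, such that
$$d_{\rm K}(\max X,\ \max X^0+\kappa)\to0.$$

(iii) Fit the hybrid reference with the centered empirical law and variance of $M$ gradients, a consistent curvature estimate, and any $K\to\infty$. If $M/\log^2m\to\infty$, its Kolmogorov error for $\max_i(\theta_i-\theta^\star)$ tends to zero in probability. If $M=O(\log^2m)$, no estimator achieves this uniformly over Gaussian noise with $\sigma\in[1,2]$.

By (3), the number of lags to retain does not grow with the network at a fixed accuracy. The translation in (ii) has the same order as the fluctuations of the maximum, and it can be large.

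**Proposition 5 (Moment-based thresholds).** For every $J\ge2$, the constant $\kappa$ is unbounded above over bounded laws whose first $J$ moments are those of $\mathcal N(0,1)$.

By tightness, such laws bring the limiting false-alarm probability of the Gaussian threshold arbitrarily close to one. No threshold that depends only on $J$ moments is calibrated for all of them. Appendices D and E prove both results.

## 5 Nonlinear and vector objectives

Consider a common objective on $\mathbb R^p$ and a vertex-transitive $W$. Assume that the sample Jacobians are symmetric with spectrum in $[\mu,L_g]$, where $\mu>0$ and $\eta L_g\le1/2$. Assume also that the population Hessian is Lipschitz, and that the gradient noise at $\theta^\star$ is bounded with nonsingular covariance.

Theorem 6 of Li, Lei and Wu (2026) then couples the stationary chain with its linearization. For every $r\ge2$, their standardized fixed contrasts differ in $L^r$ by at most $Cr\sqrt\eta$.

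**Corollary 6 (Nonlinear transfer).** Monitor $n$ such contrasts, scaled so that their linear filters have unit $\ell^2$ norm. Suppose that fresh gradients are drawn within distance $r_0$ of $\theta^\star$, and that each fitted weight row is within $\delta_c$ of the true row in $\ell^2$. Let Assumption 1 hold for both noise laws and both sets of weights. Then (2) holds for the nonlinear maximum, with the additional term $C(\sqrt\eta+r_0+\delta_c)\mathcal L$. Here $C$ also depends on the model constants.

The fitted weights may depend on the calibration sample, because the event in Theorem 1(i) is uniform over weights.

## 6 Discussion

The cost of calibrating an alarm is set by the rarest shock likely to trigger it. In the local regime with Gaussian-type tails, that shock has probability about $n^{-\Lambda^2}$. In the plane, ordinary shocks suffice, and estimating the scale is the main cost. The shape of the noise law still matters there, even though it has disappeared from each client's limit law.

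The powers of $\mathcal L/\delta$ in Theorem 1 are not optimized. The modulus $\Omega$ depends on the unknown law, so choosing $M$ in advance requires Corollary 2 or a tail assumption. Client-specific noise laws and irregular planar networks are natural further questions.

## References

Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A. and Matrán, C. (2008). Trimmed comparison of distributions. *J. Amer. Statist. Assoc.* 103.

Bauerschmidt, R. and Hofstetter, M. (2022). Maximum and coupling of the sine-Gordon field. *Ann. Probab.* 50.

Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*.

Biskup, M. and Louidor, O. (2018). Full extremal process, cluster law and freezing for the two-dimensional discrete Gaussian free field. *Adv. Math.* 330.

Bonnerjee, S., Karmakar, S. and Wu, W. B. (2025). Sharp Gaussian approximations for decentralized federated learning. *NeurIPS*.

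Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*.

Dekking, F. M. and Host, B. (1991). Limit distributions for minimal displacement of branching random walks. *Probab. Theory Related Fields* 90.

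Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.

Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* 10.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Li, X., Lei, Q. and Wu, W. B. (2026). Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370.

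Rootzén, H. (1986). Extreme value theory for moving average processes. *Ann. Probab.* 14.

Schweiger, F., Wu, W. and Zeitouni, O. (2024). Tightness of the maximum of Ginzburg–Landau fields. arXiv preprint.

Versini, L., Mangold, P. and Dieuleveut, A. (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.

## A Roadmap

| Result | Proof | Key ingredients |
|---|---|---|
| Theorem 1; Corollaries 2, 6 | Appendix B | Overwriting lemma; relative concentration of cell counts |
| Theorem 3 | Appendix C | Exponential tilting; Lemma B.2 |
| Theorem 4(i) | Appendix E.1 | Few near-maxima (Lemma D.4); Lindeberg replacement |
| Theorem 4(ii) | Appendices E.2, E.3 | Shape and height of Gaussian peaks |
| Theorem 4(iii); Proposition 5 | Appendix E.3 | Formula for the translation |

Constants $c,C>0$ may change between displays.

## B Trimmed resampling

### B.1 Two coupling lemmas

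The first lemma is a resampling form of the Ornstein–Uhlenbeck perturbation used for Gaussian maxima (Chatterjee, 2014).

**Lemma B.1 (Overwriting).** Let $H,H'$ be supported in a common set of diameter $A$, with $H'\ge(1-\tau)H$ and $H\ge(1-\tau)H'$. Then, for $\delta\in(0,1)$,
$$d_{\rm L}\{\mathcal M(H),\mathcal M(H')\}\le\delta+\tau A^2/\delta^2+\tau A\sqrt{2\log(n/\delta)}.$$

*Proof.* Write $H'=(1-\tau)H+\tau R$. Draw $\xi_j\sim H$. Obtain $\xi'_j$ by overwriting $\xi_j$, independently with probability $\tau$, with a draw from $R$. Then
$$\mathbb E(\xi'_j-\mu_{H'}\mid\xi)=(1-\tau)(\xi_j-\mu_H),\qquad\mathbb E(|\xi'_j-\xi_j|^2\mid\xi)\le\tau A^2.$$
Condition on $\xi$, and let $i$ attain $T$. The variable $Y'_i$ has conditional mean $(1-\tau)T$ and conditional variance at most $\tau A^2$. Since $T'\ge Y_i'$,
$$\mathbb P\{T'<(1-\tau)T-\delta\}\le\tau A^2/\delta^2.$$
Hoeffding's inequality gives $T\le A\sqrt{2\log(n/\delta)}$ outside probability $\delta$. This proves one of the two Lévy inequalities. Exchanging $H$ and $H'$ proves the other. ∎

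For an $\varepsilon$-trimming $F'$, write $F=(1-\varepsilon)F'+\varepsilon R$. Draw $\xi'_j\sim F'$ and *mark* each index independently with probability $\varepsilon$. Overwrite the marked entries from $R$ to obtain $\xi_j\sim F$. Let $\pi_D$ be the probability that one of the $D$ largest weights of the row attaining $T$ is marked.

**Lemma B.2 (Trimming).** Under Assumption 1, for $\varepsilon\le1/2$ and $\delta<1/3$,
$$d_{\rm L}\{\mathcal M(F),\mathcal M(F')\}\le\pi_D+D\varepsilon+\delta+C\{(\varepsilon^{1/4}+D^{-1/2})\log(n/\delta)+\sqrt{D\varepsilon}\}.$$

*Proof.* The difference $Z=\xi-\xi'$ vanishes outside probability $\varepsilon$, and $\mathbb Ee^{|Z|/2}\le C$. Cauchy–Schwarz gives $|\mathbb EZ|\le C\sqrt\varepsilon$ and
$$\log\mathbb Ee^{\langle s,Z-\mathbb EZ\rangle}\le C\sqrt\varepsilon\,|s|^2\qquad(|s|\le1/8).$$
Outside the $D$ largest weights of a row, $|b_{ij}|\le D^{-1/2}$. Apply Chernoff's bound with parameter $\min(\sqrt D/8,\varepsilon^{-1/4})$. Outside probability $\delta$, these small weights contribute at most $C(\varepsilon^{1/4}+D^{-1/2})\log(n/\delta)$ to every $|Y_i-Y_i'|$.

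If the $D$ largest weights of a row are unmarked, they contribute at most $\sqrt D\,|\mathbb EZ|$. This fails with probability $\pi_D$ for the row attaining $T$. It fails with probability at most $D\varepsilon$ for the row attaining $T'$, because the marks are independent of $\xi'$. ∎

### B.2 Proof of Theorem 1

(i) We may assume $\delta$ is small, since $d_{\rm L}\le1$. Put $k=(\mathcal L/\delta)^6$ and $\tau=C_1\sqrt{\mathcal L/k}=C_1\delta^3\mathcal L^{-5/2}$.

Outside probability $2Me^{-2\mathcal L}\le\delta$, all observations lie within $2\mathcal L$ of $\mu_F$. This ball meets $N\le C(\mathcal L/\delta)^{2p}$ cubes. For $C_1$ large, binomial Chernoff bounds show that, outside probability $\delta$, each of these cubes $B$ satisfies:

- if $MF(B)\ge k/2$, its count lies in $(1\pm\tau)MF(B)$;
- if $MF(B)<k/2$, its count is below $k$.

These events do not involve the weights. Work on their intersection, and let $U$ be the union of the retained cubes. Each discarded cube meeting the ball has mass at most $2k/M$. Hence $F(U^c)\le\varepsilon:=4Nk/M$. We may assume $\varepsilon\le1/2$. Then $F_U=F(\cdot\mid U)$ is an $\varepsilon$-trimming, so $\mathcal M(F_U)$ is within $\Omega(\varepsilon)$ of $\mathcal M(F)$.

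Define $H=\sum_B\widehat F(B)F(\cdot\mid B)$. The count bounds give $H\ge(1-2\tau)F_U$ and $F_U\ge(1-2\tau)H$. The set $U$ has diameter at most $5\mathcal L$. Lemma B.1 therefore gives $d_{\rm L}\{\mathcal M(H),\mathcal M(F_U)\}\le C\delta$.

Finally, couple $H$ and $\widehat F$ so that paired draws lie in the same cube. Their centered difference is bounded by $2\sqrt p\,\delta/\mathcal L$. By Hoeffding's inequality, all $n$ statistics differ by at most $C\delta$ outside probability $2\delta$. The triangle inequality proves (2).

(ii) Put $\varepsilon=1/(4M)$ and assume $\Omega(\varepsilon)>0$. Choose an $\varepsilon$-trimming $F'$ whose maximum law is more than $2\Omega(\varepsilon)/3$ from $\mathcal M(F)$. The two success events in the statement are disjoint. The two sample laws are within $M\varepsilon=1/4$ in total variation. The two failure probabilities therefore sum to at least $3/4$. ∎

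### B.3 Proofs of Corollaries 2 and 6

In Corollary 2(i), the trimming level is at most $(\delta/\mathcal L)^4/n$. Apply Lemma B.2 with $D=\lceil(\mathcal L/\delta)^2\rceil$ and $\pi_D\le nD\varepsilon$.

In case (ii), the level is at most $p_0(\delta/\mathcal L)^3$, and every trimming satisfies $F'\ge(1-\varepsilon/p_0)F$. The support has diameter at most $2\log(2/p_0)\le C\mathcal L$. Apply Lemma B.1.

For Corollary 6, use Markov's inequality with $r=\mathcal L\vee2$. It bounds all $n$ linearization errors by $C\sqrt\eta\,\mathcal L$ outside probability $\delta$.

By Bernstein's inequality, changing the weights moves $\mathcal M(F')$ by at most $C(\delta+\delta_c\mathcal L)$, uniformly over trimmings $F'$. Evaluating the same datum at the two locations couples the gradients within $L_gr_0$. This coupling carries trimmings to trimmings, and moves each maximum law by at most $C(\delta+r_0\mathcal L)$. Both the target law and $\Omega$ therefore change by at most the stated amount. Apply Theorem 1(i) to the sampled law and fitted weights. ∎

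## C Proof of Theorem 3

Rescale so that $c_+=1/r$; this changes only constants. Let $\psi(x)=\log\mathbb Ee^{x\xi}$. Laplace's method gives $\psi(x)\sim x^q/q$ as $x\to\infty$, and the tail bounds give $\psi(x)\le C(x^2+|x|^q)$ on $\mathbb R$. Put $S=\sum_jb_j^q$ and define $\lambda,u$ by
$$\lambda^qS=r\log n,\qquad u=\lambda^{q-1}S.$$
Then $\lambda u=r\log n$ and $(\lambda\Lambda)^q=r\vartheta\log n$.

Use the asymptotic for finitely many large weights and the upper bound for the rest. Since the weights converge in $\ell^2$ and $q\ge2$,
$$\log\mathbb Ee^{\lambda Y_i}=\lambda^qS/q+o(\log n)=\lambda u-\log n+o(\log n).\tag{C.1}$$

**Location of the maximum.** For every fixed small $\rho>0$ and large $n$,
$$\mathbb P\{T<(1-3\rho)u\}\le2/n.\tag{C.2}$$
To see this, take $D$ large and fixed, with $b_D>0$. The squared weights of any one innovation, summed over all client–time pairs, total one. Each innovation is therefore among the $D$ largest weights of boundedly many rows. A greedy choice gives $c_Dn$ rows whose sets of $D$ largest weights are disjoint.

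In one such row, the event that $\xi_j\ge(1-\rho)(\lambda b_{ij})^{q-1}$ at all $D$ indices has probability at least $n^{-(1-\rho)+o(1)}$. By independence it occurs in some row outside probability $1/n$. For large $D$, these indices then contribute at least $(1-2\rho)u$.

For the remaining indices, apply Chernoff's bound with parameter $-3\lambda/\rho$. Their log moment generating function is at most $\log n$ when $D$ is large. Their sum is thus at least $-\rho u$ in every row, outside probability $1/n$. This proves (C.2).

**Part (i).** Take any trimming at level $\varepsilon=n^{-\vartheta-e_0/2}$, with the coupling of Lemma B.2. For $t>1$ and any weight $b$, Hölder's inequality gives
$$\log\frac{\mathbb E[e^{\lambda b\xi};\text{marked}]}{\mathbb Ee^{\lambda b\xi}}\le\left\{\vartheta\,\frac{t^{q-1}-1}{q-1}-\Big(1-\frac1t\Big)\Big(\vartheta+\frac{e_0}2\Big)+o(1)\right\}\log n.$$
For $t$ near one, the braces are eventually below some $-c_1<0$. Take a union bound over rows and their $D$ largest weights. By (C.1) and (C.2),
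$$\pi_D\le2/n+Dn^{3r\rho-c_1+o(1)}.$$
Choose $\rho$ small and $D$ a small power of $n$. Lemma B.2 with $\delta=1/n$ gives $\Omega(\varepsilon)=O(n^{-c_2})$. For small $c$, the trimming level in (2) is below $\varepsilon$, which proves (i).

**Part (ii).** Choose $s<1$ with $s^q\vartheta>\vartheta-e_0$. Let $F_n$ be $F$ conditioned on $\xi\le x_n=(s\lambda\Lambda)^{q-1}$. The removed mass is $n^{-s^q\vartheta+o(1)}=o(1/M)$, which gives the total variation claim.

The centered cumulant generating function $\psi_n$ of $F_n$ satisfies, for $x\ge0$,
$$\psi_n(x)\le C(x^2+x^q),\qquad\psi_n(x)\le\psi(x)+o(1)(1+x).$$
At the largest weight, the cutoff improves this to
$$\psi(s\lambda\Lambda)+(1-s)\lambda\Lambda x_n+o(\log n)=(\lambda\Lambda)^q\{s^q/q+(1-s)s^{q-1}+o(1)\}.$$
By strict convexity, $s^q/q+(1-s)s^{q-1}<1/q$. Under $F_n$, the left side of (C.1) is therefore at most $\lambda u-(1+c_3)\log n$. A union bound gives $T\le(1-c_4)u$ with probability tending to one. Combine this with (C.2) for small $\rho$. ∎

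## D The planar Gaussian field

Appendices D and E work under Assumption 3, for all large $m$. The curvature and innovation law may vary along the sequence, provided that they converge and that $\mathbb E|\xi|^3+\mathbb Ee^{\lambda_0\xi}$ stays bounded.

### D.1 Covariance and comparison tools

Let $G=\sum_{k\ge0}P^k\zeta_k$, with standard Gaussian $\zeta$. Its precision matrix $I-P^2$ has nonpositive off-diagonal entries. Put
$$\Gamma(x)=\operatorname{Cov}(G_0,G_x),\quad V=\Gamma(0),\quad\rho=\Gamma/V,\quad\omega=V-\Gamma,\quad\ell=\eta^{-1/2}.$$
For $k\le L^2$, the kernel $W^{2k}(0,x)$ is the periodization of $(\pi k)^{-1}e^{-|x|^2/k}$, up to $O(k^{-3/2})$. For $k>L^2$ it is $O(1/m)$ (Lawler and Limic, 2010). Since $m\eta$ is bounded below, summation gives
$$\max_xP^k(0,x)\le C/k,\qquad\Gamma(x)=\frac2\pi\log_+\frac{\ell}{|x|\vee1}+O(1).\tag{D.1}$$
Hence $\log m\sim\gamma^2V/2$. For fixed $x$, $\omega(x)$ converges to the potential kernel of $W^2$ on $\mathbb Z^2$.

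Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) bounds the density of $\max G$ by $C\sqrt{(\log m)/V}=O(1)$.

Let $\Phi_\beta(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$. If $N$ is centered and independent of $U$, Jensen's inequality gives
$$\mathbb E\Phi_\beta(U)\le\mathbb E\Phi_\beta(U+N)\le\mathbb E\Phi_\beta(U)+\beta^{-1}\log\max_i\mathbb Ee^{\beta N_i}.\tag{D.2}$$
Suppose $U,U'$ are centered Gaussian vectors with $\mathbb E(U_i-U_j)^2\le\mathbb E(U'_i-U'_j)^2+2c$ for all $i,j$. Gaussian interpolation (Chatterjee, 2005) gives
$$\mathbb E\Phi_\beta(U)\le\mathbb E\Phi_\beta(U')+\beta c/2.\tag{D.3}$$
On $N$ coordinates, optimizing $\beta$ yields $\mathbb E\max U\le\mathbb E\max U'+\sqrt{2c\log N}$.

**Lemma D.1 (Location and spread).** We have $\mathbb E\max G\sim\gamma V$. For fixed $\beta>0$, we have $\mathbb E|\Phi_\beta(G)-\mathbb E\Phi_\beta(G)|\le C$.

*Proof.* The upper bound is $\mathbb E\max G\le\sqrt{2V\log m}$. For the lower bound, fix $J$ and put $B=\lfloor L^{1/J}\rfloor$. Consider the sites $\sum_{j=1}^{J-1}d_jB^{J-j}$, with digits $d_j\in\{0,\dots,\lfloor B/2\rfloor-1\}^2$.

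Two sites whose digits first differ at position $j$ are at least $B^{J-j}/2$ apart. Their $\omega$ is thus at least $V(J-j)/J-O(1)$. Compare them with a tree of depth $J-1$ whose edges carry independent $\mathcal N(0,V/J)$ variables. Following the largest edge at each level gives expected value $(1-1/J-o(1))\gamma V$. Apply the consequence of (D.3) and let $J\to\infty$.

For the second claim we use the argument of Dekking and Host (1991). The map $x\mapsto\lfloor x/5\rfloor$ sends the torus into a box $Q$, at most 25-to-one. It decreases $\omega$ by at most a constant. With $Z=\Phi_\beta(G|_Q)$, (D.3) gives $\mathbb E\Phi_\beta(G)\le\mathbb EZ+C$.

The box $Q$ and its translate by $(\lfloor L/2\rfloor,0)$ have bounded cross-covariances. For an independent copy $Z'$, (D.3) therefore gives $\mathbb E\max(Z,Z')\le\mathbb E\Phi_\beta(G)+C$. Hence $\mathbb E|Z-Z'|\le C$. Finally, $\Phi_\beta(G)-Z$ is nonnegative with bounded mean. ∎

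By Gaussian concentration, $\max G/V\to\gamma$, with deviation probabilities exponentially small in $V$.

### D.2 The field seen from a high site

**Lemma D.2 (Monotonicity).** Consider densities proportional to
$$\exp(-\phi^\top Q\phi/2+f^\top\phi)\,\mathbf 1\{\phi\ge l\},$$
where $Q$ is positive definite with nonpositive off-diagonal entries, and $l$ may equal $-\infty$. The law is stochastically increasing in $f$ and $l$. For $l=0$, the laws with parameters $f,f'$ admit a coupling with
$$\mathbb E|\phi_x-\phi'_x|\le(Q^{-1}|f-f'|)_x\quad\text{for all }x.$$

*Proof.* For ordered parameters, the densities satisfy $p(x)p'(y)\le p(x\wedge y)p'(x\vee y)$. This implies stochastic order (Karlin and Rinott, 1980).

If $f\le f'$, put $d=Q^{-1}(f'-f)\ge0$. Then $\phi'-d$ has parameters $(f,-d)$, so $\phi\preceq\phi'\preceq\phi+d$. A monotone coupling has expected difference at most $d$. In general, compare both laws with the law for $f\vee f'$. ∎

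Put $\phi_x=G_0-G_x$. For $w\ge0$, let $\mathsf Q_{v,w}$ be the law of $G$ given $G_0=v-w$ and $\max G\le v$. With $f_V$ the $\mathcal N(0,V)$ density, define
$$I_v(w)=mf_V(v-w)\,\mathbb P(\max G\le v\mid G_0=v-w).$$
Then $I_v(0)$ is the density of $\max G$. The law $\mathsf Q_{v,0}$ describes the field seen from its maximizer, given that the maximum is $v$.

Under $\mathsf Q_{v,w}$, the field $\phi$ off the origin has the form in Lemma D.2, with $f=(1-a^2)(v-w)\mathbf 1$ and $l=-w$. It therefore dominates the unconstrained Gaussian field, whose mean is $(v-w)\omega/V$ and whose variance is at most $2\omega$. The next lemma supplies an upper comparison.

**Lemma D.3 (Upper comparison).** Fix $s>\gamma$. If $v-w\le sV$ and $\Psi\ge0$ is increasing, then
$$\mathsf Q_{v,w}\Psi(\phi)\le C_s\,\mathbb E\{\Psi(\phi)\mid G_0=sV\}.$$

*Proof.* By Lemma D.2, $\phi$ is stochastically larger under $\mathsf Q_{sV,0}$. It suffices to bound $\mathbb P(\phi\ge0\mid G_0=sV)$ away from zero. This probability equals $\mathbb P(\widehat G\le s\omega)$, where $\widehat G=G-G_0\rho$.

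On the dyadic annulus $A_r=\{r/2<|x|\le r\}$, we have $\omega=\omega_r+O(1)$, with $\omega_r=(2/\pi)\log(r\wedge\ell)$. Also $\log|A_r|\le(\gamma^2/2+o(1))\omega_r+C$. This uses $\gamma^2\ge2\pi$ when $r\le\ell$, and $|A_r|\le m$ otherwise.

Increments of $\widehat G$ have no larger variance than those of $G$. Thus (D.3) with $U'=0$ gives $\mathbb E\max_{A_r}\widehat G\le(\gamma+o(1))\omega_r+C$. By Gaussian concentration, the constraint fails on $A_r$ with probability at most $C(r\wedge\ell)^{-c}$.

There are $O(\log\ell)$ annuli, so these bounds sum to at most $1/2$ beyond a fixed radius. The covariances of $\widehat G$ are nonnegative. By Slepian's inequality, each of the finitely many remaining constraints costs a factor of at least $1/2$. ∎

Let $B_R=\{|x|\le R\}$ and $\mathcal F_R=\sigma(G_x:x\notin B_R)$. Define
$$V_R=\operatorname{Var}(G_0\mid\mathcal F_R),\qquad S_R=\frac{G_0-\mathbb E(G_0\mid\mathcal F_R)}{V_R},\qquad\rho^R=\operatorname{Cov}(G,S_R).$$
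Here $V_R\ge1$ is the Green function at the origin of the walk $P^2$ killed outside $B_R$. By recurrence, $\lim_R\lim_mV_R=\infty$. The function $\rho^R$ is the probability that this killed walk hits the origin. It lies in $[0,1]$, equals one at the origin and vanishes outside $B_R$.

The conditional mean is a nonnegative combination of outside values with total weight at most one. Hence $S_R$ is increasing in $(\phi,G_0)$. Given $G_0=sV$, it is Gaussian with mean $s$ and variance at most $1/V_R$. Lemma D.3 gives, for $v-w\le sV$ and $z\ge0$,
$$\mathsf Q_{v,w}(S_R>s+z)\le C_se^{-V_Rz^2/2}.\tag{D.4}$$

Translating $G$ by $t\rho^R$ multiplies its density by $e^{-tS_R-t^2/(2V_R)}$. For $0\le t\le w$ and any event $E$, it follows that
$$I_v(w-t)\,\mathsf Q_{v,w-t}(E)=I_v(w)\,\mathsf Q_{v,w}\big[e^{-tS_R-t^2/(2V_R)};\ G+t\rho^R\le v,\ G+t\rho^R\in E\big].\tag{D.5}$$

**Lemma D.4 (Few near-maxima).** Fix $\gamma<s<\beta$. For $0\le v\le sV$ and $w\ge0$,
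$$I_v(w)\le Ce^{\beta w}I_v(0),\qquad\mathbb E\Big[\sum_ie^{\beta(G_i-v)};\max G\le v\Big]\le CI_v(0).$$
Moreover,
$$\mathbb E\Big[\sum_ie^{\beta(G_i-\max G)};0\le\max G\le sV\Big]\le C,\qquad\mathbb E\{\Phi_\beta(G)-\max G\}\le C.$$

*Proof.* Fix a small $z>0$. Choose $R$ so that the right side of (D.4) and $1/V_R$ are both below $z$.

The field $v-G$ dominates a Gaussian field with mean $v(1-\rho)+w\rho$. On $B_R$, this mean is at least $w/2$ and the variance is bounded. For $w\ge w_0$, we thus have $v-G\ge1$ on $B_R$ outside probability $z$. Identity (D.5) with $t=1$ gives
$$I_v(w-1)\ge(1-2z)e^{-s-2z}I_v(w)\ge e^{-\beta}I_v(w).$$
For $w\le w_0$, use (D.4) and (D.5) with $R=0$ and $t=w$. Only the origin moves, so the constraint is preserved and $I_v(0)\ge cI_v(w)$. Iteration proves the first bound.

Apply that bound with an exponent in $(s,\beta)$ and integrate against $e^{-\beta w}$. This proves the second. Integrating the second over $0\le v\le sV+1$, with a slightly larger $s$, proves the third.

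The last bound follows from $\log x\le x$. On the remaining event, whose probability is $O(e^{-cV})$, use $\Phi_\beta-\max\le\beta^{-1}\log m$. ∎

Together with Lemma D.1, this shows that $\max G-\mathbb E\max G$ is tight.

**Lemma D.5 (Shape of a peak).** There is a law $\nu$ on $[0,\infty)^{\mathbb Z^2}$, depending only on $\gamma$, with the following property. Fix $r,w$ and let $v/V\to\gamma$. Consider the conditional law of $\phi|_{B_r}$ given $G_0$, $\mathcal F_R$ and $\{\phi\ge0\text{ on }B_R\}$. Let $\Delta_R$ be its Wasserstein-1 distance from the corresponding marginal of $\nu$. Then
$$\lim_{R\to\infty}\limsup_{m\to\infty}\mathsf Q_{v,w}\Delta_R=0.$$
Under $\mathsf Q_{v,0}$, the field $\phi$ converges locally to $\nu$. Also $\nu\phi_x\le C\log(2+|x|)$, and $\nu\sum_xe^{-\beta\phi_x}<\infty$ for $\beta>\gamma$.

*Proof.* For fixed $z\ne0$ and $s>\gamma$, the upper and lower comparisons give
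$$\mathsf Q_{v,w}|\phi_z-\gamma\omega(z)|\le(s-\gamma+o(1))\omega(z)+C_s\sqrt{\omega(z)}.$$
The conditional law has the form in Lemma D.2 on $B_R\setminus\{0\}$, with $Q$ the restriction of $I-P^2$ and
$$f=\sum_{z\notin B_R}P^2(\cdot,z)\phi_z+(1-a^2)G_0\mathbf 1.$$
Define $f'$ by replacing $\phi_z$ with $\gamma\omega(z)$ and $G_0$ with $\gamma V$. Since $(I-P^2)\Gamma$ vanishes off the origin, $Q^{-1}f'=\gamma\omega$.

The first display gives $\mathsf Q_{v,w}|f-f'|\le e_Rf'$ for large $m$, where $e_R\to0$. By Lemma D.2, the conditional law is on average within $C_re_R$ of the law with parameter $f'$. As $m\to\infty$, the latter converges to a law $\nu^R$ that depends only on $\gamma$ and $R$.

Under $\mathsf Q_{v,0}$, the law of $\phi|_{B_r}$ is a mixture of these conditional laws, for every $R$. Hence the marginals of $\nu^R$ form a Cauchy sequence. Their limits define $\nu$ and prove both convergence statements. The two bounds follow from Lemmas D.3 and D.4 and Fatou's lemma. ∎

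## E Proofs for planar alarms

### E.1 Replacement of old innovations

We use Lindeberg replacement for $\Phi_\beta$ (Carmona and Hu, 2006; Chatterjee, 2006), in a random order as in Deng and Zhang (2020). For $\beta\ge1$ and $K\ge C\beta$, we claim that
$$|\mathbb Eg(\Phi_\beta(X))-\mathbb Eg(\Phi_\beta(X^K))|\le C\beta^2/K.\tag{E.1}$$

Let each innovation at a lag $k>K$ independently have its true law with probability $s$, and be Gaussian otherwise. We treat finitely many lags and then pass to the $L^2$ limit. The derivative in $s$ is the sum of the effects of single swaps.

For one swap, put $c=P^k(\cdot,j)\ge0$, and let $U$ be the field without that innovation. Write $\langle\cdot\rangle_t$ for the average over sites with weights proportional to $e^{\beta(U+tc)}$. Differentiation gives
$$\Big|\frac{d^3}{dt^3}g(\Phi_\beta(U+tc))\Big|\le6\beta^2\langle c^3\rangle_t.$$
The average $\langle c^3\rangle_t$ increases in $t$, at logarithmic rate at most $\beta\max c\le\lambda_0/2$.

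The first two moments of the two laws agree. Taylor's formula therefore bounds the effect of the swap by $C\beta^2\mathbb E\langle c^3\rangle_{-2}$. A standardized variable exceeds $-2$ with probability at least $3/4$. So this is at most $C\beta^2\mathbb E\langle c^3\rangle$, where the average now uses the full interpolated field. Sum over $k,j$, using $\sum_{k>K,j}P^k(i,j)^3\le C/K$ from (D.1). This proves (E.1).

It remains to remove the smoothing without a factor $\log m$. Fix $\beta_1\in(\gamma,2\lambda_0)$. In law,
$$X^K=N+P^{K+1}G,\qquad N=\sum_{k=1}^KP^k\xi_k,$$
with independent summands. The weights of $N$ are at most $1/2$, so $\log\mathbb Ee^{\beta_1N_0}\le C\log K$. Likewise, $G$ has the law of $P^{K+1}G$ plus an independent Gaussian field of variance $O(\log K)$. By (D.2) and Lemma D.4,
$$\mathbb E(\Phi_{\beta_1}-\Phi_{2\beta_1})(X^K)\le\mathbb E(\Phi_{\beta_1}-\Phi_{2\beta_1})(G)+C\log K\le C\log K.$$
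The function $\Phi_\beta$ is convex in $1/\beta$ and tends to the maximum as $\beta\to\infty$. Hence, for $\beta\ge2\beta_1$,
$$\mathbb E(\Phi_\beta-\max)(X^K)\le C(\log K)/\beta.\tag{E.2}$$

Take $K=\lceil\beta^3\rceil$ and apply (E.1) with $g(x)=x$, at both $\beta$ and $2\beta$. This gives $\mathbb E(\Phi_\beta-\Phi_{2\beta})(X)\le C(\log\beta)/\beta$. Summing over $\beta,2\beta,4\beta,\dots$ yields
$$\mathbb E(\Phi_\beta-\max)(X)\le C(\log\beta)/\beta.$$
Combine this with (E.1) and (E.2) at $\beta=K^{1/3}$. This proves Theorem 4(i). ∎

We record the constant when $|\xi|\le A$, with $A$ large. For $K\ge A^3$, every use of (E.1) has $A\beta\max c\le C$, and $\mathbb E|\xi|^3\le A$. With $\beta_1=2\gamma$, Hoeffding's lemma gives $\log\mathbb Ee^{\beta_1N_0}\le CA^2\log K$. The bound in (3) is then
$$CA^2K^{-1/3}\log K,\tag{E.3}$$
with $C$ independent of the law.

### E.2 Finitely many non-Gaussian lags

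Fix $K\ge0$ and put $\overline W=W^{K+1}$. On $\mathbb Z^2$, take $N=\sum_{k=1}^KW^k\xi_k$ and an independent $\phi\sim\nu$. Define
$$\Theta=\sup_j\{N_j-(\overline W\phi)_j\},\qquad\kappa_K=\gamma^{-1}\log\mathbb Ee^{\gamma\Theta}.\tag{E.4}$$
Fix $\gamma<\beta'<\beta<2\lambda_0$. Jensen's inequality and Lemma D.5 give $\mathbb Ee^{\beta\Theta}\le\mathbb Ee^{\beta N_0}\,\nu\sum_xe^{-\beta\phi_x}<\infty$.

**Proposition E.1 (Translation at fixed retention).** We have $d_{\rm K}(\max X^K,\max G+\kappa_K)\to0$.

*Proof.* Replacing $P^{K+1}G$ by $\overline WG$ changes the field uniformly by $o_{\mathbb P}(1)$. Since $\max G$ has bounded density, it suffices to treat $U=N+\overline WG$.

The difference $\max U-\max G$ is tight from below by Lemma D.5. It is tight from above by Jensen's inequality and Lemma D.4. We therefore need only compare the distribution functions along sequences with $v/V\to\gamma$.

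We use parameters $y,y',r,R$. Call a quantity *negligible* if it vanishes when $m,R,r,y',y$ tend to infinity in that order. Put $E=\{\max G\le v+y\}$, and call a site *high* if $G_i\ge v-y'$.

*Truncation.* Tightness from below makes $\mathbb P(E^c,\max U\le v)$ negligible. By Markov's and Jensen's inequalities and Lemma D.4,
$$\mathbb P\{E,\ \exists j:(\overline WG)_j<v-y',\ U_j>v\}\le Ce^{\beta'y-(\beta-\beta')y'}.$$
This is also negligible.

*Separation.* Call a high site *crowded* if another high site lies at distance in $(r,2R]$ from it. The expected number of crowded sites on $E$ is
$$\int_0^{y+y'}I_{v+y}(w)\,\mathsf Q_{v+y,w}(0\text{ is crowded})\,dw.$$
Split according to whether $S_0>z$. The part with $S_0>z$ is small for large $z$, uniformly in $m,r,R$, by (D.4) and Lemma D.4.

For the other part, raise the origin to $v+y$ using (D.5) with radius zero. By Lemma D.5, its limit superior is at most
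$$C(z,y,y')\,\nu\{\exists x:|x|>r,\ \phi_x\le y+y'\}.$$
This tends to zero as $r\to\infty$. The expected number of crowded sites is therefore negligible.

*Reduction to one peak.* Call a high site $i$ a *peak* if it maximizes $G$ on $i+B_R$. Define
$$\Theta_i=\max_{|j-i|\le2r}U_j-G_i,$$
$$\chi_i=\mathbf 1\{i\text{ is a peak},\ G_i+\Theta_i>v\},\qquad\chi'_i=\mathbf 1\{i\text{ is a peak},\ G_i+\kappa_K>v\}.$$
For $y,y'>|\kappa_K|$, we have $\mathbb P(\max G+\kappa_K\le v)=\mathbb E[\mathbf 1_E\prod_i(1-\chi'_i)]$.

If $(\overline WG)_j\ge v-y'$, some high site $i'$ lies within $K+1$ of $j$. Unless $i'$ is crowded, the highest site within $r$ of $i'$ is a peak, and it lies within $2r$ of $j$. Thus $\mathbb P(\max U\le v)$ differs negligibly from $\mathbb E[\mathbf 1_E\prod_i(1-\chi_i)]$.

Telescope the difference of the two products over sites. In the term containing $\chi'_i-\chi_i$, delete the other factors within distance $2R$ of $i$. Distinct peaks are more than $R$ apart, so the total error is at most the expected number of crowded sites. The remaining factors involve neither $G$ on $i+B_R$ nor the innovations in $\Theta_i$.

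Condition on the field outside that ball and use translation invariance. Up to a negligible term, the difference is at most
$$m\,\mathbb E\left[\mathbf 1_O\left|\int_{-y'}^{y}Z(t)\{\mathbf 1(t+\kappa_K>0)-H(t)\}\,dt\right|\right].\tag{E.5}$$
The notation is as follows:

- $O=\{G\le v+y\text{ outside }B_R\}$;
- $Z(t)\,dt=\mathbb P(G_0-v\in dt,\ \phi\ge0\text{ on }B_R\mid\mathcal F_R)$;
- $H(t)=\mathbb P(t+\Theta_0>0\mid\mathcal F_R,\ G_0=v+t,\ \phi\ge0\text{ on }B_R)$.

*Shape.* Put $w=y-t$. On $\mathcal F_R$, the measure $m\mathbf 1_OZ(t)\,d\mathbb P$ is dominated by $I_{v+y}(w)\mathsf Q_{v+y,w}$, with equality at $t=y$. Its mass is at most $C(y,y')$.

The variable $\Theta_0$ is Lipschitz in finitely many coordinates of $\phi$ and $N$. Let $\Theta^{(r)}$ be the supremum in (E.4) restricted to $|j|\le2r$. Apply Lemma D.5 at each $t$ for which $-t$ is not an atom of $\Theta^{(r)}$. By bounded convergence, we may replace $H(t)$ in (E.5) by $\mathbb P(t+\Theta^{(r)}>0)$.

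*Height.* We claim that, for fixed $t$,
$$\lim_R\limsup_m\ m\,\mathbb E[\mathbf 1_O|Z(t)-e^{\gamma w}Z(y)|]=0.\tag{E.6}$$
Given $\mathcal F_R$, the probability that $\phi\ge0$ on $B_R$ increases with $G_0$, because $\rho^R\le1$. Comparing Gaussian densities gives $Z(t)\le e^{wS_R}Z(y)$, where $S_R$ is evaluated at $G_0=v+y$. The positive part in (E.6) is therefore at most
$$I_{v+y}(0)\,\mathsf Q_{v+y,0}(e^{wS_R}-e^{\gamma w})_+.$$
This vanishes in the stated limit by (D.4), since $s>\gamma$ is arbitrary.

For the total mass, lower a field with law $\mathsf Q_{v+y,0}$ by $w\rho$. This preserves $O$ and gives
$$m\,\mathbb E[\mathbf 1_OZ(t)]\ge\frac{f_V(v+t)}{f_V(v+y)}\,I_{v+y}(0)\,\mathsf Q_{v+y,0}\{\phi\ge w(1-\rho)\text{ on }B_R\}.$$
The density ratio tends to $e^{\gamma w}$, and $1-\rho\to0$ on $B_R$. Given the other coordinates, each $\phi_x$ with $x\neq0$ is a Gaussian with nonnegative mean and variance at least one, conditioned to be positive. Its density is at most one, so the last probability tends to one.

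Thus the signed difference in (E.6) has nonnegative limit inferior, while its positive part vanishes. This proves (E.6).

*Conclusion.* Since $I_{v+y}(0)\le C$, expression (E.5) is bounded, up to a negligible term, by
$$Ce^{\gamma y}\left|\int_{-y'}^ye^{-\gamma t}\{\mathbf 1(t+\kappa_K>0)-\mathbb P(t+\Theta^{(r)}>0)\}\,dt\right|.$$
With $\Theta$ in place of $\Theta^{(r)}$, the integral over all of $\mathbb R$ vanishes by (E.4). Letting $r,y'\to\infty$ therefore leaves at most $C\,\mathbb P(\Theta\le-y)$, which tends to zero. ∎

### E.3 The translation and its estimation

**Proof of Theorem 4(ii).** Every subsequence has a further subsequence along which $\max G-\mathbb E\max G$ converges in law to some $Z$ with bounded density. By Proposition E.1, $\max X^K-\mathbb E\max G$ then converges to $Z+\kappa_K$.

Apply (3) at $K$ and at $K'>K$, using translates of $g(x)=B\tanh(x/B)$, and let $B\to\infty$. This gives
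$$|\kappa_K-\kappa_{K'}|\le CK^{-1/3}\log K.\tag{E.7}$$
Hence $\kappa_K$ converges to some $\kappa_\infty$. Another use of (3) shows that $\max X-\mathbb E\max G$ converges in law to $Z+\kappa_\infty$. The limits are continuous, so the convergence holds in Kolmogorov distance. Take $\kappa=\kappa_\infty-\kappa_0$. By (E.4), it depends only on $\gamma$ and the innovation law. ∎

**Proof of Theorem 4(iii).** By passing to subsequences, we may treat the standardized empirical laws and the estimates $\widehat h$ as convergent deterministic sequences. Their moments are bounded after a small decrease of $\lambda_0$. By (3) and the preceding proof, the fitted maximum is asymptotically distributed as $\max G'+\kappa_\infty$, where $G'$ uses $\widehat h$.

The covariances of $G'$ and $G$ differ uniformly by at most
$$C|\widehat h-h|\sum_{k\ge1}\eta k\,e^{-c\eta k}(k^{-1}+m^{-1})=O(|\widehat h-h|).$$
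Gaussian interpolation then gives $\mathbb Eg(\Phi_\beta(G'))-\mathbb Eg(\Phi_\beta(G))\to0$ for fixed $\beta$, uniformly over the test functions in (3). By Lemma D.4 and convexity in $1/\beta$, the smoothing error is $O(1/\beta)$. The two maximum laws therefore merge.

Returning to the parameter scale introduces a relative error $O_{\mathbb P}(M^{-1/2}+\eta)$ on a maximum of order $\log m$. Its effect vanishes when $M/\log^2m\to\infty$.

For the converse, take Gaussian noise with $\sigma=1$ and with $\sigma=1+1/\log m$. On the common scale, Lemma D.1 shows that the maxima differ asymptotically by the translation $2/\gamma$. By tightness, their Kolmogorov distance stays bounded away from zero. The relative entropy between the two samples is $O(M/\log^2m)=O(1)$. They cannot be distinguished with error tending to zero, so no estimator is consistent under both. ∎

**Proof of Proposition 5.** Start with the Gauss–Hermite law on $J+1$ nodes, which has the first $J$ Gaussian moments. Add mass $A^{-J-1}$ at a large point $A$. This changes the moments of orders $0,\dots,J$ by $O(1/A)$. The Vandermonde matrix of the nodes is invertible, so changes of size $O(1/A)$ in the original masses restore these moments. For large $A$ the result is a probability law on $[-A,A]$.

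Keep only $j=0$ in (E.4). Jensen's inequality, the self-weight $1/2$ and Lemma D.5 give
$$\kappa_K\ge\gamma^{-1}\log\mathbb Ee^{\gamma\xi/2}-C\log K\ge A/2-\gamma^{-1}(J+1)\log A-C\log K.$$
Take $K=\lceil A^7\rceil$. With the constant from (E.3), inequality (E.7) gives $|\kappa_\infty-\kappa_K|\le C$. Since $\kappa_0$ does not depend on the innovation law, $\kappa\ge A/2-C\log A\to\infty$. ∎
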